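# An Integral Test for Critical Points of Almost Convex Perturbations of Quadratic Functionals below Half the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L$ be a self-adjoint operator with compact resolvent, a negative eigenvalue, and a kernel of dimension $d\ge2$. We perturb its quadratic form by $G+\varphi$. Here $G$ is convex, coercive on the kernel, and has quadratic growth below half the spectral gap, while $\varphi$ is sublinear and $\lambda(r)$-Lipschitz on the ball of radius $r$, with $\lambda$ positive and nondecreasing. All such functionals have critical points if and only if $\int^\infty dr/(r\lambda(r)^{d/2})=\infty$. For periodic solutions of Hamiltonian systems with $n\ge2$ degrees of freedom, and with $\lambda(r)/r$ nonincreasing, the exact exponent is $n-1$. Both tests fail above half the gap when $d\ge3$ and $n\ge3$, respectively.

**Keywords**—Critical point, Convexity at infinity, Resonance, Integral test, Hamiltonian inclusion.

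## 1. INTRODUCTION

This paper asks how far $H$ may depart from convexity before the functional

$$f(x)=\tfrac12(Lx\mid x)+H(x),\qquad H=G+\varphi,\quad G\text{ convex},\tag{1}$$

can lose all its critical points. Suppose that $L$ has no spectrum in $(-\mu,0)$, that $G$ is coercive on $\operatorname{Ker}L$, and that $G(x)\le\frac\alpha2\|x\|^2+C$ with $\alpha<\mu$. For $\varphi=0$, a critical point is supplied by the dual action principle [1,2]. Ioffe and Schwartzman [3, Theorems 5 and 6] found a direct minimax proof. It allows a bounded $\varphi$ whose local Lipschitz constant is at most $C/(1+\|x\|)$.

We determine the exact limit of this weakening of convexity when $\alpha<\mu/2$ and $d=\dim\operatorname{Ker}L\ge2$. The Lipschitz constant need not decay, and may even grow like $(\log\|x\|)^{2/d}$ (Theorem 1). If $L$ has a negative eigenvalue, any higher power of the logarithm permits a smooth, uniformly small $\varphi$ for which $f$ has no critical point (Theorem 3). The boundary is given by an integral test.

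For Hamiltonian systems in $\mathbb R^{2n}$, $n\ge2$, the kernel has dimension $2n$, but two of these dimensions turn out not to count. The critical growth is $(\log|x|)^{1/(n-1)}$ (Theorems 2 and 3).

The condition $\alpha<\mu/2$ is more restrictive than that of [3]. Theorem 4 shows that the constant $1/2$ cannot be increased when $d\ge3$, or $n\ge3$ in the Hamiltonian case.

Nonconvex resonant problems have been widely studied under the Ahmad–Lazer–Paul condition [4] and its extensions to sublinear gradients [5–7]. Those conditions bound the gradient of the whole nonlinearity and require coercivity that dominates the square of the bound. Here $G$ may grow linearly in some directions and quadratically in others. Sums of a subconvex function and a function with sublinear gradient were treated by minimization in [8], where the quadratic part is nonnegative.

The dimension enters through a packing argument. If $f$ has no critical point, it has an almost critical point in every large dyadic shell. Convexity separates the direction of each such point from later directions by a hyperplane, and a volume estimate limits how often this can happen. Conversely, an extremal packing gives a curve along which a saddle point can be pushed to infinity.

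## 2. PRELIMINARIES

Throughout, $\alpha>0$ and $\lambda:[0,\infty)\to(0,\infty)$ is nondecreasing. The letters $c,C$ denote positive constants that may change from line to line. The hypotheses for (1) are as follows.

**(A₁)** $L$ is a self-adjoint operator with compact resolvent in a real separable Hilbert space $X$, $d=\dim\operatorname{Ker}L\ge2$, and $\sigma(L)\cap(-\mu,0)=\emptyset$, where $\mu>0$.

**(A₂)** $G$ is convex and continuous, $G(x)\le\frac\alpha2\|x\|^2+C$, and $G(x)\to\infty$ as $\|x\|\to\infty$ in $\operatorname{Ker}L$.

**(A₃)** $\varphi(x)=o(\|x\|)$ at infinity, and $\varphi$ is $\lambda(r)$-Lipschitz on $\{\|x\|\le r\}$ for every $r$.

As in [3], $x\in\operatorname{dom}L$ is *critical* if $0\in Lx+\partial H(x)$, where $\partial$ is Clarke's generalized gradient [9]. Put $Q(x)=\frac12(Lx\mid x)$, and let $X^-,X^0,X^+$ be the negative, null and positive spectral subspaces of $L$. If $z$ is the projection of $x\in\operatorname{dom}L$ onto $X^0$, then

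$$-Q(x)\le\frac{\|Lx\|^2}{2\mu},\qquad \|x-z\|\le C\|Lx\|,\qquad G(x)\ge c\|z\|-C\|x-z\|-C.\tag{2}$$

For the last inequality, note that the coercive convex function $G|_{X^0}$ majorizes $\pm cz_i-C$ for each coordinate $z_i$ on $X^0$. By the Hahn–Banach theorem, these $2d$ functions extend to continuous affine minorants of $G$.

We also consider $T$-periodic solutions of

$$-J\dot x\in\partial H(t,x),\qquad H=G+\varphi,\quad x\in\mathbb R^{2n},\tag{3}$$

where $J$ is the standard symplectic matrix. In this case $\mu=2\pi/T$, and the hypotheses are as follows.

**(A₄)** $G(t,x)$ is continuous, $T$-periodic in $t$ and convex in $x$, $G(t,x)\le\frac\alpha2|x|^2+C$, and $\int_0^TG(t,x)\,dt\to\infty$ as $|x|\to\infty$.

**(A₅)** $\varphi(t,x)$ is continuous, $T$-periodic in $t$, and satisfies (A₃) uniformly in $t$.

Finally, set

$$I(\gamma)=\int_1^\infty\frac{dr}{r\,\lambda(r)^\gamma}.$$

For any $b>1$, this integral is finite exactly when $\sum_k\lambda(b^k)^{-\gamma}$ is.

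## 3. DEFORMATION TECHNIQUES

The first lemma localizes the saddle point theorem [10], in the spirit of [11]. The Galerkin approximation is the one used in [3].

**LEMMA 1.** *Assume (A₁)–(A₃) with $\alpha<\mu$, and suppose that $f$ has no critical point. Then there are numbers $a<b$ such that, for every large $r$, some $x\in\operatorname{dom}L$ satisfies*

$$r\le\|x\|\le2r,\qquad a\le f(x)\le b,\qquad \operatorname{dist}(0,Lx+\partial H(x))\le1.$$

**PROOF.** By (2), $f$ is bounded below on $X^0+X^+$, and $f\to-\infty$ at infinity on $X^-$. (Both statements refer to points of $\operatorname{dom}L$.) Put $a=\inf_{X^0+X^+}f-2$ and $b=\sup_{X^-}f+1$. Choose $r_0$ with $f<a$ on the sphere of radius $r_0$ in $X^-$, and let $r>\max\{r_0,b-a\}$.

Let $E_l$ be the spectral subspace for $[-l,l]$, $P_l$ the projection onto it, and $g=f|_{E_l}$. We claim that the compact set

$$Y=\{x\in E_l:\ \|x\|\le2r,\ a\le g(x)\le b\}$$

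contains a point $x_l$ such that either $0\in\partial g(x_l)$, or $\|x_l\|\ge r$ and $\operatorname{dist}(0,\partial g(x_l))\le1$.

Otherwise a partition of unity gives $\varepsilon>0$ and a Lipschitz field $v$ on $E_l$, with $\|v\|\le1$, along which the Clarke derivative of $g$ is at most $-\varepsilon$ on $Y$ and at most $-1$ on $Y\cap\{\|x\|\ge r\}$. Deform the ball of radius $r_0$ in $X^-\cap E_l$ by the flow of $\min\{1,(g-a)_+\}\,v$. Its boundary stays fixed.

In the shell $r\le\|x\|\le2r$, the decrease of $g$ is at least the distance travelled, so no trajectory crosses the shell. At time $(b-a)/\varepsilon$ the deformed ball therefore lies in $\{g\le a+1\}$. By Brouwer's theorem it meets $X^0+X^+$, where $g\ge a+2$. This contradiction proves the claim.

We have $\partial g(x_l)\subset Lx_l+P_l\partial H(x_l)$, and $H$ is Lipschitz on balls, so $Lx_l$ is bounded. Along a subsequence the same alternative holds for all $l$, $x_l\to x$, $Lx_l\rightharpoonup Lx$, and $f(x_l)\to f(x)$. The graph of $\partial H$ is sequentially norm-to-weak closed. Thus the first alternative would make $x$ critical, and the second gives the assertion. ∎

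**PROPOSITION 1.** *Assume (A₁)–(A₃) with $\alpha<\mu/2$, and suppose that $f$ has no critical point. Put $\lambda_k=1+\lambda(2^k)$, and let $K$ be the set of all sufficiently large integers $k$ with $\lambda_k\le k^2$.*

*For $k\in K$ there are $x_k\in\operatorname{dom}L$ and $y_k\in\partial G(x_k)$ such that, with $e_k=Lx_k+y_k$,*

$$2^{k-2}\le\|x_k\|\le2^{k-1},\qquad\|e_k\|\le\lambda_k,\qquad Q(x_k)+G(x_k)=o(2^k).\tag{4}$$

*Let $z_k,p_k$ be the projections of $x_k,e_k$ onto $X^0$, and put $N_k=\|Lx_k\|^2/(2\mu)$. Then*

$$c2^k\le\|z_k\|\le C2^k,\qquad c2^k\le-Q(x_k)\le N_k\le Ck^22^k.\tag{5}$$

*Moreover, for some $\theta>1$ and all $k<j$ in $K$,*

$$(p_k\mid z_k)\ge\theta N_k,\qquad (p_k\mid z_j-z_k)\le(1+o(1))\big(\sqrt{N_j}+\sqrt{N_k}\big)^2,\tag{6}$$

*where $o(1)\to0$ as $k\to\infty$, uniformly in $j$.*

**PROOF.** Lemma 1 and the inclusion $\partial H\subset\partial G+\partial\varphi$ give (4).

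We next use the estimate behind the coercivity of the dual action [1,2]. The subgradient inequality at $x_k$, tested at $y_k/\alpha$, gives

$$\frac{\|y_k\|^2}{2\alpha}-C\le(y_k\mid x_k)-G(x_k)=(e_k\mid x_k)-Q(x_k)+o(2^k).\tag{7}$$

Since $\|y_k\|^2\ge\|Lx_k\|^2-2k^2\|Lx_k\|$, it follows that

$$\Big(\frac\mu\alpha-1\Big)N_k\le(e_k\mid x_k)+Ck^2\sqrt{N_k}+o(2^k).$$

Hence $N_k\le Ck^22^k$ and $\|x_k-z_k\|\le Ck2^{k/2}$. Now (2) gives $G(x_k)\ge c2^k$, and (5) follows. The right side of the last display equals $(p_k\mid z_k)+o(2^k)$. This proves the first inequality in (6) for any $\theta\in(1,\mu/\alpha-1)$.

Testing the subgradient inequality at $x_j$ instead, and using (4), we get

$$(e_k\mid x_j-x_k)\le G(x_j)-G(x_k)+(Lx_k\mid x_j-x_k)=-Q(x_j-x_k)+o(2^j).$$

The left side is $(p_k\mid z_j-z_k)+O(j^32^{j/2})$. The second inequality in (6) now follows from (2) and $N_j\ge c2^j$. ∎

## 4. A PACKING LEMMA

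The proof below passes to an outer parallel body, a device familiar from the approximation of convex sets by polytopes [12,13].

**LEMMA 2.** *Let $d\ge2$ and $K\subset\mathbb N$. Suppose that $z_k,p_k\in\mathbb R^d$ and $N_k$, $k\in K$, satisfy $c2^k\le|z_k|\le C2^k$, $N_k\ge c2^k$, and (6) with $\theta>1$. Then $\sum_{k\in K}|p_k|^{-d/2}<\infty$.*

**PROOF.** Discard finitely many indices, multiply all $N_k$ by a constant slightly larger than one, and decrease $\theta$. This removes the term $o(1)$. Put

$$r_k=|z_k|_\infty,\qquad v_k=z_k/r_k,\qquad M_k=N_k/r_k\ge c,\qquad h_k=(p_k\mid v_k)\ge\theta M_k.$$

Choose $\varepsilon>0$ and $0<\kappa\le d^{-1/2}$ with $\varepsilon^2+(1+2\varepsilon)^2/\theta\le1-\kappa$. Choose $l$ so that $r_k/r_j\le\varepsilon^2$ whenever $j\ge k+l$.

Divide $K$ into classes by fixing the residue of $k$ modulo $l$, a facet of $[-1,1]^d$ containing $v_k$, and the integer $i$ with $(1+\varepsilon)^i\le M_k<(1+\varepsilon)^{i+1}$. For $k<j$ in one class, division of (6) by $r_j$ yields

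$$(p_k\mid v_j)\le\varepsilon^2h_k+(1+2\varepsilon)^2M_k\le(1-\kappa)h_k.$$

Put $\varepsilon_k=\kappa M_k/|p_k|\le1$. Then there is a unit vector $\nu_k$, parallel to the facet, with $(\nu_k\mid v_k-v_j)\ge\varepsilon_k$ for all later $j$ in the class. In the hyperplane of the facet, the caps

$$\{v_k+u:\ |u|\le1,\ (\nu_k\mid u)>1-\varepsilon_k\}$$

are therefore pairwise disjoint. They lie in a fixed bounded set, and a cap of height $\varepsilon_k$ in the unit ball of $\mathbb R^{d-1}$ has volume at least $c\varepsilon_k^{d/2}$.

The sum of $|p_k|^{-d/2}$ over the class is thus at most $C(1+\varepsilon)^{-id/2}$. There are at most $2dl$ classes for each $i$, and $i$ is bounded below. Summation over $i$ completes the proof. ∎

## 5. EXISTENCE THEOREMS

**THEOREM 1.** *Assume (A₁)–(A₃) with $\alpha<\mu/2$. If $I(d/2)=\infty$, then $f$ has a critical point.*

**PROOF.** Otherwise Proposition 1 and Lemma 2 give $\sum_{k\in K}\lambda_k^{-d/2}<\infty$, because $\|p_k\|\le\lambda_k$. For large $k\notin K$ we have $\lambda_k^{-d/2}\le k^{-2}$. Hence $I(d/2)<\infty$. ∎

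A direct application of Theorem 1 to (3) would require $I(n)=\infty$. Convexity at each instant $t$ gives more.

**THEOREM 2.** *Let $n\ge2$ and assume (A₄), (A₅) with $\alpha<\pi/T$. If $\lambda(r)/r$ is nonincreasing and $I(n-1)=\infty$, then (3) has a $T$-periodic solution.*

**PROOF.** Take $X=L^2(0,T;\mathbb R^{2n})$ with normalized measure, and $L=J\,d/dt$ with periodic boundary conditions. The integrals of $G$ and $\varphi$ satisfy (A₂) and (A₃) with $3\lambda$ in place of $\lambda$, since $\lambda(s)\le\lambda(r)(1+s/r)$.

The generalized gradients of the integrands grow at most linearly. Hence generalized gradients of the integrals are pointwise selections of those of the integrands [9, Theorem 2.7.5]. In particular, critical points solve (3).

Suppose that there is no critical point, and apply Proposition 1. We show that there are subspaces $V_k\subset\mathbb R^{2n}$ of dimension $2n-2$ such that

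$$\operatorname{dist}(z_j,V_k)\le Ck^32^{-k/2}N_j\qquad(j\ge k;\ j,k\in K).\tag{8}$$

For almost every $t$,

$$(y_k(t)\mid x_j(t))\le G(t,x_j(t))+\big[(y_k(t)\mid x_k(t))-G(t,x_k(t))\big].$$

The first term on the right is at least $-C(1+|x_j(t)|)$ by convexity, and its mean is at most $CN_j$. The bracket is at least $-G(t,0)$, and its mean is at most $Ck^22^k$ by (7). So the positive part of the left side has mean at most $Ck^2N_j$.

We may replace $x_j$ by $z_j$ in this bound, because $\|y_k\|\,\|x_j-z_j\|\le CkN_j$. The mean of $(y_k(t)\mid z_j)$ is $(p_k\mid z_j)=O(k^22^j)$, so its $L^1$ norm is also at most $Ck^2N_j$.

The loop $u=J(x_k-z_k)$ has mean zero and derivative $e_k-y_k$. Consequently,

$$\max_t|(u(t)\mid z_j)|\le Ck^2N_j.\tag{9}$$

Let $\sigma_1^2\ge\dots\ge\sigma_{2n}^2$ be the eigenvalues of the form $\zeta\mapsto T^{-1}\int_0^T(u(t)\mid\zeta)^2dt$. Choose a corresponding orthonormal eigenbasis. Let $V_k$ be spanned by its last $2n-2$ vectors, and let $u_1(t)$ be the component of $u(t)$ along the first.

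A loop contained in a line has zero symplectic area, so $Q(u_1)=0$. Also $Q(u)=Q(x_k)$. By (5),

$$c2^k\le|Q(u)|=\tfrac12\big|(L(u+u_1)\mid u-u_1)\big|\le\|\dot u\|\,\|u-u_1\|\le Ck2^{k/2}\sigma_2.$$

By (9), $\sigma_2\operatorname{dist}(z_j,V_k)\le Ck^2N_j$. These two estimates prove (8).

By the Cauchy–Binet formula, some coordinate projection $\pi:\mathbb R^{2n}\to\mathbb R^{2n-2}$, restricted to $V_k$, has an inverse $S_k$ whose norm is bounded in terms of $n$ alone. Divide $K$ into finitely many sets according to $\pi$. On each set put $z_k'=\pi z_k$ and $p_k'=S_k^*p_k$, regarding $S_k$ as a map into $\mathbb R^{2n}$. By (8),

$$|(p_k'\mid z_j')-(p_k\mid z_j)|\le Ck^52^{-k/2}N_j\qquad(j\ge k).$$

Also $|z_k'|\ge c2^k$ for large $k$, by (5) and (8) with $j=k$. Thus the primed vectors satisfy (6) for large $k$, with a slightly smaller $\theta>1$.

Lemma 2 in dimension $2n-2$ now gives $\sum_{k\in K}\lambda_k^{-(n-1)}<\infty$. The indices outside $K$ contribute a finite sum as before, which contradicts $I(n-1)=\infty$. ∎

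## 6. REMOVAL OF A CRITICAL POINT

We turn to the examples. Write $x=(z,w)\in\mathbb R^d\times W$, where $W=\mathbb R$ or $\mathbb R^2$. In the *symplectic case*, $d$ is even, $W=\mathbb R^2$, and $J$ preserves both factors.

**DEFINITION 1.** *Let $0<\alpha<1$. An $\alpha$-chain consists of vectors $z_k,p_k\in\mathbb R^d$, $k\ge1$, and numbers $s_k=SR^{k/2}$, where $S>0$ and $R>1$, such that for some $\kappa\in(0,1)$:*

**(C₁)** $|z_k|=O(R^k)$, $|p_k|=O(k^2)$, and $(p_k\mid z_k)=(p_k\mid z_{k+1})=R^k$;

**(C₂)** $(p_k\mid z_j)\le(1-\kappa)R^k+\frac12(s_{j-1}-s_{k+3})_+^2$ for $j\ne k,k+1$;

**(C₃)** $\frac12(\alpha^{-1}-1)s_{k+3}^2\le(1-\kappa)R^k$.

*We put $\Lambda(r)=1+\max\{|p_k|:s_{k-1}\le r\}$, with $\max\emptyset=0$.*

**PROPOSITION 2.** *For every $\alpha$-chain there are $C^\infty$ functions $G,\varphi$ on $\mathbb R^d\times W$ with the following properties.*

(a) *$G$ is convex and coercive, depends only on $z$ and $|w|$, and satisfies $G(x)\le\frac\alpha2|w|^2+o(|x|^2)$.*

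(b) *$\varphi$ is bounded and $|\nabla\varphi(x)|\le C\Lambda(|x|)$.*

(c) *$F=G+\varphi-\frac12|w|^2$ has no critical point. In the symplectic case, $\dot x=J\nabla F(x)$ has no $2\pi$-periodic solution.*

Pushing a critical point to infinity along a ray is a classical idea (cf. [14]). The task here is to do it with the bound (b) and without creating periodic solutions.

**PROOF.** *Step 1. The convex function.* Fix smooth convex functions $A,B,\Theta$ on $\mathbb R$ as follows:

- $A$ and $B$ are even and equal to $r^6$ near zero;
- $B''\le1-\alpha$ everywhere, while $A''=0$ and $B''=1-\alpha$ on $[1,\infty)$;
- $\Theta=0$ on $(-\infty,0]$, $\Theta''\le1$ everywhere, and $\Theta''=1$ on $[1,\infty)$.

Take first $\varepsilon>0$ small and then $k_0$ large. Set

$$g_*=\varepsilon A(|z|)-B(|w|),\qquad g_k=(p_k\mid z)-R^k-\Theta(|w|-s_{k+2})\quad(k\ge k_0).$$

Let $F_0$ be the regularized maximum of these functions (cf. [15, Lemma I.5.18]). This is the expectation of $\max_i(g_i+\eta_i)$, where the $\eta_i$ are independent random variables with a common smooth even density supported in $[-\frac12,\frac12]$.

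Since $g_k\to-\infty$ locally uniformly, $F_0$ is smooth, and $\max g_i\le F_0\le\max g_i+\frac12$. Call $g_i$ *active* at a point if it is within $1$ of the maximum there. Inactive functions may be omitted, and $\nabla F_0$ is a convex combination of the active gradients.

Each $g_i+\frac12|w|^2$ is convex, so $G=F_0+\frac12|w|^2$ is convex. It is coercive because $G\ge\varepsilon A(|z|)+\frac\alpha2|w|^2$. For $k_0$ large and $r\ge0$,

$$\Theta(r-s_{k+2})\ge\tfrac12(r-s_{k+3})_+^2\ge\tfrac{1-\alpha}2r^2-\tfrac12(\alpha^{-1}-1)s_{k+3}^2.$$

By (C₃), therefore,

$$g_k\le(p_k\mid z)-\kappa R^k-B(|w|).\tag{10}$$

Now $\sup_k(Ck^2r-\kappa R^k)=O(r\log^2r)$ and $B(r)=\frac{1-\alpha}2r^2+O(r)$ as $r\to\infty$. This proves (a).

By (10), an active $g_k$ satisfies $(p_k\mid z)\ge\kappa R^k-1$. Hence $F_0=g_*$ for $|z|\le1$ if $k_0$ is large. For any prescribed $\beta>0$, we can also arrange that

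$$(\nabla_zF_0\mid z)\ge\beta|\nabla_zF_0|^2,\qquad(\nabla_zF_0\mid z)>0\quad\text{for }z\ne0.\tag{11}$$

Indeed, these inequalities hold for $\nabla_zg_*$ if $\varepsilon$ is small, and for every active $p_k$ if $k_0$ is large. They are preserved by convex combinations. The constant $\beta$, fixed in Step 3, does not depend on any of these choices.

*Step 2. A ray in the zero level.* Choose a smooth curve $\zeta(s)$ that equals $z_{k_0}$ for $s\le s_{k_0}$ and runs through $[z_j,z_{j+1}]$ for $s\in[s_j,s_{j+1}]$, $j\ge k_0$. It may pause at the vertices. By (C₁), $\zeta(s)\ne0$.

Let $e$ be the first coordinate vector of $W$. For $s>0$, the function $\theta\mapsto F_0(\theta\zeta(s),se)$ is negative at $0$, has positive derivative on $(0,\infty)$, and tends to infinity. It therefore has a unique positive zero $\theta(s)$, which depends smoothly on $s$. Put

$$\gamma(s)=\theta(s)\zeta(s),\qquad\gamma(0)=0,\qquad\Gamma=\{(\gamma(s),se):s\ge0\}.$$

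Near the origin $F_0=\varepsilon|z|^6-|w|^6$, so $\gamma$ is linear for small $s$. We claim that

$$|\nabla F_0(\gamma(s),se)|\le C\Lambda(s).\tag{12}$$

It suffices to consider $s\in[s_j,s_{j+1}]$ with $j$ large. The inequality $g_j\le F_0=0$ gives $\theta(s)\le1$. For $|k-j|\ge2$, condition (C₂), applied to $z_j$ and $z_{j+1}$, then gives $g_k\le-\kappa R^k<-2$. Also $g_*\le C\varepsilon R^j-B(s_j)<-2$, provided that $\varepsilon$ was chosen small.

Thus only $g_{j-1},g_j,g_{j+1}$ can be active. Their gradients at this point are $(p_{j-1},0)$, $(p_j,0)$ and $(p_{j+1},0)$. This proves (12).

*Step 3. Making the whole ray critical.* Extend $\gamma$ linearly to $s<0$. Then

$$s=w_1,\qquad y=(z-\gamma(w_1),\,w-w_1e)$$

are global smooth coordinates, linear near the origin, in which $\Gamma=\{y=0,\ s\ge0\}$.

Choose a smooth $\delta_1>0$ on $(0,\infty)$, proportional to $s$ near zero. Take it so small that $|z|\ge|\gamma(s)|/2$ and $|\nabla F_0(x)|\le C\Lambda(|x|)$ on the tube $U=\{s>0,\ |y|\le\delta_1(s)\}$.

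Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$, with $\chi(q)=q^2$ near zero and $\chi(q)=1$ for $q\ge1$. Let $a_0=\max(\chi+2q\chi')$, and take $\beta=16a_0$ in (11). For a smooth function $0<\delta_2(s)\le1$, proportional to $s^6$ near zero, define

$$\tau=F_0/\delta_2,\qquad q=\tau^2+|y/\delta_1|^2,\qquad F_1=\chi(q)F_0\quad\text{on }U.$$

Put $F_1=F_0$ elsewhere.

The function $F_1$ is smooth away from the origin and positively homogeneous of degree six near it, so it is $C^5$. Its derivatives of order at most four vanish on $\Gamma$, and $|F_1-F_0|\le1$.

Differentiating and using $q\chi'\le C\chi$, we find on $U$ that

$$\nabla F_1=a(\nabla F_0+E),\qquad a=\chi+2\tau^2\chi',\qquad |E|\le C\big(\delta_2\|D(y/\delta_1)\|+|\delta_2'|\big).$$

Here $0\le a\le a_0$, and $a$ vanishes only on $\Gamma$. We choose $\delta_2$ so that

$$|E|\le\frac{(\nabla_zF_0\mid z)}{2|z|}\quad\text{on }U.$$

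This is possible for the following reason. Near $s=0$ the right side is at least $cs^5$, while $\|D(y/\delta_1)\|=O(1/s)$. Elsewhere the right side is continuous and positive. So it suffices to let $\delta_2$ and $\delta_2'$ decay fast enough at infinity, and then multiply $\delta_2$ by a small constant.

Together with (11), this gives, on the whole space,

$$|\nabla F_1|\le2a_0|\nabla F_0|,\qquad(\nabla_zF_1\mid z)\ge2|\nabla_zF_1|^2.\tag{13}$$

Moreover, $\nabla_zF_1$ vanishes only on $\Gamma\cup\{z=0\}$. Near a point $(0,w)$ with $w\ne0$ we have $F_1=g_*$. Thus the critical set of $F_1$ is exactly $\Gamma$.

In the symplectic case, let $(z,w)$ be a $2\pi$-periodic solution of $\dot x=J\nabla F_1(x)$. By (13) and Wirtinger's inequality,

$$2\int_0^{2\pi}|\dot z|^2\le\int_0^{2\pi}(-J\dot z\mid z)\le\int_0^{2\pi}|\dot z|^2.$$

So $z$ is constant and $\nabla_zF_1=0$ along the solution. If $z\ne0$, the solution lies in $\Gamma$ and is constant. If $z=0$, a nonzero $w$ would rotate with angular speed $B'(|w|)/|w|\in(0,1)$, which is incompatible with period $2\pi$. Hence every $2\pi$-periodic solution is constant.

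*Step 4. Pushing the ray to infinity.* Starting from $\Phi_0=F_1$, we construct $C^5$ functions $\Phi_i$ with these properties:

- the critical set of $\Phi_i$ is $\Gamma_i=\{y=0,\ s\ge i\}$;
- its derivatives of order at most four vanish on $\Gamma_i$, and it is smooth away from the endpoint of $\Gamma_i$;
- in the symplectic case, it has no nonconstant $2\pi$-periodic orbit.

Given $\Phi_i$ and a small $\delta>0$, choose a smooth function $0\le g\le1$, supported in $[i-\delta,i+2]$, with

$$g(i+1)=1,\qquad -C\le g'<1,\qquad |g''|\le C/\delta.$$

Such a function is obtained by mollifying a piecewise linear one. Let $0\le b\le1$ be a fixed smooth function supported in the unit ball, with $b(0)=1$. Define

$$\psi(s,y)=\big(s-b(y/\delta)g(s),\,y\big),\qquad\Phi_{i+1}=\Phi_i\circ\psi.$$

The diffeomorphism $\psi$ is the identity outside $V=\{i-\delta\le s\le i+2,\ |y|\le\delta\}$, and it maps $\Gamma_{i+1}$ onto $\Gamma_i$. This gives the first two properties.

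On $V$ we have $D^l\Phi_i=O(\delta^{5-l})$ for $l\le2$, and $D^l\psi=O(\delta^{-l})$ for $l=1,2$. The constants may depend on $i$. Hence both $\Phi_i$ and $\Phi_{i+1}$ have $C^2$ norm $O(\delta)$ on $V$.

For the third property we use the principle that a field with small Lipschitz constant has no short periodic orbits [16]. Fix, independently of $\delta$, a neighborhood $\Omega$ of the arc $\{y=0,\ i\le s\le i+2\}$ on which $\|D^2\Phi_i\|\le\frac12$. For small $\delta$, the same bound holds for $\Phi_{i+1}$.

A nonconstant $2\pi$-periodic orbit of $\Phi_{i+1}$ must meet $V$, where its speed is $O(\delta)$. While it is in $\Omega$, it satisfies $|\ddot x|\le\frac12|\dot x|$. By Gronwall's inequality it stays in $\Omega$ for a whole period if $\delta$ is small. This contradicts Wirtinger's inequality for $\dot x$.

Choose $\delta$ at each step so that also $\|\Phi_{i+1}-\Phi_i\|_{C^1}\le2^{-i}$. On each compact set the sequence $\Phi_i$ is eventually constant, and $\Gamma_i$ eventually misses that set. The limit $F$ is therefore smooth and has the properties in (c).

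Finally, put $\varphi=F-F_0$. Property (b) follows from (13), the choice of $U$, and the bounds $|F_1-F_0|\le1$ and $\|F-F_1\|_{C^1}\le2$. ∎

## 7. NONEXISTENCE THEOREMS

**THEOREM 3.** *Let $\alpha>0$ and $\varepsilon>0$ be arbitrary.*

(a) *Suppose that $L$ satisfies (A₁) and has a negative eigenvalue. If $I(d/2)<\infty$, there are $C^\infty$ functions $G,\varphi$ satisfying (A₂), (A₃) and $|\varphi|\le\varepsilon$ for which $f$ has no critical point.*

(b) *If $n\ge2$ and $I(n-1)<\infty$, there are $C^\infty$ functions $G,\varphi$ satisfying (A₄), (A₅) and $|\varphi|\le\varepsilon$, with $G$ independent of $t$, for which (3) has no $T$-periodic solution.*

**PROOF.** After rescaling, we may assume in (a) that $-1$ is an eigenvalue, and in (b) that $T=2\pi$. In (b) put $d=2n-2$. In both cases $\sum_k\lambda(4^k)^{-d/2}<\infty$. Fix $0<\alpha'<\min\{\alpha,1\}$. We first construct an $\alpha'$-chain.

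*The vertices.* Divide the positive integers into consecutive blocks $K_1,K_2,\dots$, where $K_i$ has $(m_i+1)^{d-2}$ elements. Start with $m_1=1$. Put $m_{i+1}=m_i+1$ if $\lambda(4^k)\ge(m_i+1)^2$ for some $k\in K_i$, and $m_{i+1}=m_i$ otherwise.

Blocks of the first kind have distinct values of $m_i$. For a block of the second kind, $(m_i+1)^{-2}\le\sum_{k\in K_i}\lambda(4^k)^{-d/2}$. Thus $\sum_im_i^{-2}<\infty$. Writing $m(k)=m_i$ for $k\in K_i$, we also have

$$m(k)\le k,\qquad m(k+1)\le m(k)+1,\qquad m(k)^2\le1+\lambda(4^k).\tag{14}$$

As $k$ runs through $K_i$, let $\xi_k$ visit every point of the grid $\{0,1/m_i,\dots,1\}^{d-2}$ once, moving between nearest neighbors. The usual back-and-forth ordering does this from any given corner and ends at a corner. Begin each block at the corner where the previous one ended. (For $d=2$ the variable $\xi$ is absent.) For $k\in K_i$, put

$$t_k=2\sum_{l<i}m_l^{-2},\qquad z_k=16^k\big(1,\ \xi_k,\ |\xi_k|^2+t_k\big)\in\mathbb R^d.$$

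The numbers $t_k$ are bounded, so $|z_k|=O(16^k)$.

*The normals.* Fix $k$ and write $\omega_j=m(k)(\xi_j-\xi_k)$ and $\tau_j=m(k)^2(t_j-t_k)$. Set

$$a_j=\begin{cases}1-|\omega_j|^2-\tau_j+\frac1{16}(\omega_j\mid\omega_{k+1}),&\text{if }k\text{ and }k+1\text{ lie in one block},\\[1mm]1-\frac{15}{32}\big(|\omega_j|^2+\tau_j\big),&\text{otherwise.}\end{cases}$$

Expanding the squares shows that $16^ja_j=(p_k\mid z_j)$ for all $j$, for a vector $p_k$ with $|p_k|\le Cm(k)^2$. In both cases $a_k=1$ and $a_{k+1}=1/16$. This gives (C₁) with $R=16$.

We next check that $a_j\le0$ for $j\ge k+2$.

- In the first case, if $j$ is in the same block as $k$, then $\omega_j$ is an integer vector different from $0$ and from the unit vector $\omega_{k+1}$, so $a_j\le0$. If $j$ is in a later block, then $\tau_j\ge2$ and $a_j\le-1+2^{-10}$.
- In the second case, either $\tau_j=2$ and $|\omega_j|\ge\frac12$, or $\tau_j\ge\frac52$. Hence $a_j\le1-\frac{15}{32}\cdot\frac94<0$.

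For $j=k-q$ with $q\ge1$, the inequality $m_{i+1}\le2m_i$ gives

$$a_j\le2-\tau_j\le2+2(4+\dots+4^q)\le3\cdot4^q.$$

So $(p_k\mid z_j)\le\frac34\,16^k$. This proves (C₂) with $\kappa=\frac14$, and (C₃) holds for $\alpha'$ if $S$ is small.

*Scaling.* Take $G,\varphi$ from Proposition 2, and replace them by $\eta^2G(x/\eta)$ and $\eta^2\varphi(x/\eta)$ with $\eta>0$ small. Properties (a) and (c) of that proposition are preserved.

There is a positive integer $l=O(|\log\eta|)$ such that $s_{k-1}\le r/\eta$ implies $4^{k-l}\le r$. For such $k$, (14) gives $m(k)\le l+(1+\lambda(r))^{1/2}$. The new $\varphi$ therefore satisfies

$$|\varphi|\le C\eta^2,\qquad|\nabla\varphi(x)|\le C\eta\big(\log^2\eta+\lambda(|x|)\big).$$

Since $\lambda\ge\lambda(0)>0$, these bounds are at most $\varepsilon$ and $\lambda(|x|)$ for small $\eta$.

*Conclusion.* For (a), identify $\mathbb R^d$ with $\operatorname{Ker}L$, and $W=\mathbb R$ with the span of an eigenvector for $-1$. Extend $G,\varphi$ to $X$ through the orthogonal projection onto the sum of these spaces. A critical point of $f$ would lie in this sum and be critical for $F$, which is impossible.

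For (b), take $W=\mathbb R^2$ and

$$H(t,z,w)=G(z,w)+\varphi(z,e^{-tJ}w).$$

Since $G$ is invariant under rotations of $w$, the substitution $w=e^{tJ}\tilde w$ turns (3) into $\dot x=J\nabla F(x)$. It preserves $2\pi$-periodicity, so (3) has no $2\pi$-periodic solution. ∎

Theorems 1–3 together give the two tests stated in the abstract. The last theorem explains the restriction to half the gap.

**THEOREM 4.** *Let $\alpha>\mu/2$ and $\varepsilon>0$, and let $\lambda$ be any positive constant. The conclusion of Theorem 3(a) holds if $L$ satisfies (A₁), $d\ge3$, and $-\mu$ is an eigenvalue. The conclusion of Theorem 3(b) holds if $n\ge3$.*

**PROOF.** Normalize $\mu=1$ and fix $\frac12<\alpha'<\min\{\alpha,1\}$. It suffices to find an $\alpha'$-chain in $\mathbb R^3$ with bounded $p_k$. Such a chain embeds in every higher dimension and has bounded $\Lambda$, so the scaling and the conclusion of the preceding proof apply.

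Choose $R>1$ with $(1/\alpha'-1)R^5<1$, and put $S^2=2R^2$. Then (C₃) holds for some $0<\kappa\le1-1/R$. Choose an integer $q\ge5$ with $R(1-R^{(4-q)/2})^2\ge1$.

Let $v_k$ run periodically through the consecutive vertices of a regular $q$-gon, and put $z_k=R^k(1,v_k)$. There is an affine function $a_k$ equal to $1$ at $v_k$, equal to $1/R$ at $v_{k+1}$, and nonpositive at the other vertices. To obtain it, interpolate the two values and subtract a large multiple of an affine function that vanishes on this edge and is positive at the other vertices.

Choose the $a_k$ periodically in $k$, and define $p_k$ by $(p_k\mid(1,v))=a_k(v)$. The $p_k$ are bounded, and (C₁) holds.

For $j<k$ we have $(p_k\mid z_j)\le R^{k-1}$. For $k+2\le j<k+q$ we have $(p_k\mid z_j)\le0$. For $j\ge k+q$,

$$(p_k\mid z_j)\le R^j\le R^{j+1}\big(1-R^{(k+4-j)/2}\big)^2=\tfrac12(s_{j-1}-s_{k+3})_+^2.$$

This proves (C₂). ∎

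We do not decide whether the tests remain valid at $\alpha=\mu/2$, or for $\mu/2<\alpha<\mu$ when $d=2$ or $n=2$.

## REFERENCES

1. F.H. Clarke and I. Ekeland, Hamiltonian trajectories having prescribed minimal period, *Comm. Pure Appl. Math.* **33**, 103–116, (1980).
2. J. Mawhin and M. Willem, Critical points of convex perturbations of some indefinite quadratic forms and semi-linear boundary value problems at resonance, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **3**, 431–453, (1986).
3. A. Ioffe and E. Schwartzman, Critical points of convex perturbations of quadratic functionals, *Appl. Math. Lett.* **12**, 113–118, (1999).
4. S. Ahmad, A.C. Lazer and J.L. Paul, Elementary critical point theory and perturbations of elliptic boundary value problems at resonance, *Indiana Univ. Math. J.* **25**, 933–944, (1976).
5. C.-L. Tang, Periodic solutions for nonautonomous second order systems with sublinear nonlinearity, *Proc. Amer. Math. Soc.* **126**, 3263–3270, (1998).
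6. Z. Han, Existence of periodic solutions of linear Hamiltonian systems with sublinear perturbation, *Bound. Value Probl.* **2010**, Article 945421, (2010).
7. M. Timoumi, Existence of periodic solutions for sub-linear first-order Hamiltonian systems, *Electron. J. Differential Equations* **2015** (134), 1–15, (2015).
8. X.-P. Wu and C.-L. Tang, Periodic solutions of a class of non-autonomous second-order systems, *J. Math. Anal. Appl.* **236**, 227–235, (1999).
9. F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, (1983).
10. P.H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, CBMS Regional Conference Series, Volume 65, AMS, Providence, RI, (1986).
11. M. Schechter, A bounded mountain pass lemma without the (PS) condition and applications, *Trans. Amer. Math. Soc.* **331**, 681–703, (1992).
12. R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10**, 227–236, (1974).
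13. E.M. Bronshtein and L.D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* **16**, 852–853, (1975).
14. M.W. Hirsch, On imbedding differentiable manifolds in Euclidean space, *Ann. of Math.* **73**, 566–571, (1961).
15. J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, Institut Fourier, Grenoble, (2012).
16. J.A. Yorke, Periods of periodic solutions and the Lipschitz constant, *Proc. Amer. Math. Soc.* **22**, 509–512, (1969).
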